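\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{propositionA}{Proposition}
\renewcommand{\thepropositionA}{A.\arabic{propositionA}}
\newenvironment{pf}[1][Proof]
{\par\noindent\textit{#1: }\ignorespaces}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Input Delay Compensation for Switched Linear Systems with Unknown Future Switching: The Exact Long-Delay Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For switched linear systems with a constant input delay $D$ and unknown future switching, averaged predictor feedback is known to be stabilizing when the modes are close to each other, within a tolerance that shrinks with $D$. We replace closeness by a structural condition. For finitely many modes and any fixed dwell time, possibly zero, we define a number $\lambda_\infty$ through the common invariant subspaces of the modes. A sampled average of exact predictors attains every growth exponent above $\lambda_\infty$, for every delay. Conversely, for large $D$, no causal controller attains an exponent below $\lambda_\infty-4n\ln D/D$, where $n$ is the state dimension, and the order $\ln D/D$ cannot be improved in general. Hence all delays can be compensated at a common exponential decay rate if and only if $\lambda_\infty<0$. For single-input systems we obtain a formula for $\lambda_\infty$ and show that the original averaging law, with a suitable gain, attains any given exponent above it, robustly to small perturbations. The known closeness theorem is the case of perturbations of identical modes. The main step in the converse is to show that differences of closed-loop responses are again admissible responses.
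\end{abstract}

\section{Introduction}

A predictor feedback offsets an input delay $D$ by acting on the value that the state will have $D$ time units later \cite{Artstein}. When an external signal switches the plant among several modes, as in a vehicle that alternates between throttle and brake, this value depends on switchings that have not yet occurred. It is therefore natural to ask for which switched plants long delays can still be compensated, and at what decay rate.

The closest earlier results are due to Katsanikakis and Bekiaris-Liberis. In \cite{KB} they average the exact predictor feedbacks of the individual modes, an idea that they trace to work on randomly switched delays (cf.\ \cite{Kong}). They prove exponential stability for a single input, under a positive dwell time and a common quadratic Lyapunov function, provided that the differences among all system matrices and gains are below a threshold. Their threshold tends to zero as $D\to\infty$. The predictor of an average system is studied in \cite{KB2}. In \cite{KB3} both designs are refined using knowledge of the dwell time and multiple Lyapunov functionals, and the closeness assumption is retained. State-dependent switching, for which the future modes are determined by the model, is treated in \cite{KBB}. Geometric methods have been applied to switched systems without delay to study reachability \cite{SGL} and disturbance decoupling, including decoupling from the switching signal \cite{YHC}. In discrete time they also characterize fixed-time and arbitrarily fast stabilization \cite{PAG}.

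In \cite{KB} and \cite{KB3}, a restriction on the distance between the modes is described as inherent to the problem. Our results make this precise. For a generic single-input plant with at least two modes, the best closed-loop growth exponent tends to the open-loop exponent as $D\to\infty$. On the other hand, some plants with unstable modes that are arbitrarily far apart tolerate every delay at a fixed decay rate, and we characterize all plants with this tolerance.

Specifically, we identify the limit $\lambda_\infty$, as $D\to\infty$ with the dwell time fixed, of the best exponent attainable by causal controllers. These may be nonlinear, have memory, and measure the mode. When the limit is finite, it is approached with an error $O(\ln D/D)$, and this order is sharp. Every exponent above $\lambda_\infty$ is attained, for every delay, by a linear law that averages exact predictors and does not measure the mode. For a single input one may use the law of \cite{KB} itself, and the resulting theorem contains the stability theorem of that paper. We borrow the strongly reachable subspace from geometric control \cite{TSH} and an irreducibility argument from the theory of the joint spectral radius \cite{Jungers}, \cite{Wirth}. Splitting off a subspace and bounding the rate of the quotient is also the plan followed in \cite{PAG}.

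Section~\ref{sec2} contains the control laws, the theorems, and their proofs. Section~\ref{sec3} works out examples, including the one that establishes sharpness. Section~\ref{sec4} discusses what remains open.

\section{Control Design and Stability Analysis}\label{sec2}

\subsection{Switched Linear Systems with Input Delay}

Consider
\begin{equation}\label{plant}
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),
\end{equation}
with measured state $X\in\R^n$, input $U\in\R^m$, a known delay $D>0$, and initial data $X_0\in\R^n$, $U_0\in L^2(-D,0)$. Fix a dwell time $\tau\ge0$. Let $\Sigma$ be the set of right-continuous signals $\sigma:[0,\infty)\to\{0,\dots,l\}$ with finitely many discontinuities in each bounded interval, any two of them at least $\tau$ apart. This set is invariant under time shifts. Let $\Sigma_0$ consist of the $\sigma\in\Sigma$ that vanish on $[0,\tau)$. Our lower bound uses only signals in $\Sigma_0$, so it also holds if the first switching is required to occur no earlier than $\tau$.

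A \emph{causal controller} is any rule that assigns an input $U\in L^2_{\rm loc}[0,\infty)$ to each $(X_0,U_0,\sigma)$ in such a way that, for fixed initial data, signals that agree on $[0,t)$ yield inputs that agree almost everywhere on $[0,t]$. Put
\[
\Omega(t)=|X(t)|+\|U\|_{L^2(t-D,t)}.
\]
The controller \emph{attains the exponent} $\lambda\in\R$ if there is $\rho>0$ such that
\begin{equation}\label{rate}
\Omega(t)\le\rho e^{\lambda t}\Omega(0),\qquad t\ge0,
\end{equation}
for all initial data and all $\sigma\in\Sigma$. The constant $\rho$ may depend on $D$. For $\lambda<0$ this is the stability estimate of \cite{KB}. We write $\lambda(D)$ for the infimum of the exponents attained by causal controllers.

We next describe the structure of the plant. Let $\Phi_\sigma(t,s)$ be the transition matrix of $\dot X=A_\sigma X$, and let $\Phi_\sigma(t)=\Phi_\sigma(t,0)$. A subspace is \emph{invariant} if every $A_i$ maps it into itself. A \emph{layer} is a quotient $S=W/W'$ of invariant subspaces $W'\subseteq W$, and we identify $W$ with $W/\{0\}$. Let $G_S(t)$ be the supremum over $\sigma\in\Sigma$ of the norm of the map that $\Phi_\sigma(t)$ induces on $S$. This function is submultiplicative, so the open-loop exponent of the layer is
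\begin{equation}\label{mu}
\mu(S)=\lim_{t\to\infty}\frac{\ln G_S(t)}{t}=\inf_{t>0}\frac{\ln G_S(t)}{t},
\end{equation}
with $\mu(\{0\})=-\infty$. Variation of constants gives, for invariant subspaces $W''\subseteq W'\subseteq W$,
\begin{equation}\label{max}
\mu(W/W'')=\max\{\mu(W/W'),\mu(W'/W'')\}.
\end{equation}

For an invariant subspace $W'$, set $R_0=W'$, and let $R_{k+1}$ consist of the $x$ for which there are $z\in R_k$ and $v\in\R^m$ with
\begin{equation}\label{rec}
A_iz+B_iv-x\in W'\quad\text{for all }i.
\end{equation}
These subspaces are nondecreasing and stationary from $k=n$ on. We put $R(W')=R_n$. Modulo $W'$, this is the strongly reachable subspace \cite{TSH} of mode $0$ with the outputs $(A_i-A_0)z+(B_i-B_0)v$. Since $R_k\subseteq R_{k+1}$, induction shows that the $R_k$ do not change when the same multiple of the identity is added to every $A_i$. We call $W/W'$ \emph{compensable} if
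\begin{equation}\label{comp}
(A_i-A_0)W\subseteq W'\ \text{ for all }i,\qquad W\subseteq R(W').
\end{equation}
Finally, define
\begin{equation}\label{linf}
\lambda_\infty=\min\ \max_{k:\ W_k/W_{k-1}\text{ not compensable}}\mu(W_k/W_{k-1}),
\end{equation}
where the minimum is over all chains of invariant subspaces
\begin{equation}\label{chain}
\{0\}=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_p=\R^n,
\end{equation}
and an empty maximum is $-\infty$. The minimum exists because, by (\ref{max}) and the Jordan--H\"older theorem, $\mu$ takes finitely many values. The delay does not enter (\ref{linf}).

\subsection{Predictor-Based Designs via Averaging}

The exact predictor of mode $i$ is
\[
\hat P_i(t)=e^{A_iD}X(t)+\int_{t-D}^te^{A_i(t-\theta)}B_iU(\theta)\,d\theta .
\]
For a single input we use the law of \cite{KB},
\begin{equation}\label{avg}
U(t)=\frac1{l+1}\sum_{i=0}^lK_i\hat P_i(t).
\end{equation}
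For any number of inputs we use a sampled version. With $t_j=j(D+1)$, $j\ge0$, it is
\begin{equation}\label{samp}
U(t_j+r)=
\begin{cases}
\displaystyle\frac{K(r)}{l+1}\sum_{i=0}^l\hat P_i(t_j),&0\le r<1,\\[2mm]
0,&1\le r<D+1.
\end{cases}
\end{equation}
The gain $K:[0,1]\to\R^{m\times n}$ is constructed in Lemma~\ref{Lsamp}. It cancels the motion of the compensable layers and leaves the other layers to their open-loop dynamics.

\subsection{Stability Statements and Proofs}

\begin{theorem}\label{T1}
Consider (\ref{plant}) with arbitrary matrices $A_i$, $B_i$ and a fixed $\tau\ge0$.

(a) There is a smooth gain $K(\cdot)$, independent of $D$, such that for every $D>0$ the law (\ref{samp}) attains every exponent $\lambda>\lambda_\infty$. If $\lambda_\infty=-\infty$, then $\Omega(t)=0$ for $t\ge(n+1)(D+1)$.

(b) If $\lambda_\infty>-\infty$, there is $D_0$, depending on the matrices and on $\tau$, such that
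\begin{equation}\label{main}
\lambda_\infty-\frac{4n\ln D}{D}\le\lambda(D)\le\lambda_\infty,\qquad D\ge D_0 .
\end{equation}

(c) There is a plant with $n=2$, $m=1$, and two modes for which $\lambda_\infty=0$ and $\lambda(D)\le-\ln(D/3)/(2D)$ for all $D>3$ and $\tau\ge0$.
\end{theorem}

By (a) and (b), one negative exponent is attainable for all delays if and only if $\lambda_\infty<0$. If $\lambda_\infty>0$, then for large $D$ no causal controller achieves (\ref{rate}), even with $\lambda=0$.

For $m=1$, two subspaces suffice. Let $V_2$ be the smallest invariant subspace containing all $B_i$, which is the reachable subspace of \cite{SGL}. Let $V_1\subseteq V_2$ be the smallest invariant subspace containing all $B_i-B_0$ and all $(A_i-A_0)V_2$. All modes induce the same pair $(\bar A,\bar B)$ on $V_2/V_1$, and this pair is controllable by the minimality of $V_2$.

\begin{theorem}\label{T2}
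Let $m=1$. Then
\begin{equation}\label{single}
\lambda_\infty=\max\{\mu(V_1),\ \mu(\R^n/V_2)\}.
\end{equation}
Let $\lambda>\lambda_\infty$. Let $K$ be a gain that vanishes on $V_1$ and for which the eigenvalues induced by $A_0+B_0K$ on $V_2/V_1$ have real parts less than $\lambda$; such gains exist by pole placement. Then (\ref{avg}) with $K_i=K$ attains $\lambda$ for every $D>0$.

Moreover, for each $D$ there is $\epsilon^*>0$ such that, whenever
\begin{equation}\label{eps}
\epsilon=\max_i\{|\tilde A_i-A_i|,|\tilde B_i-B_i|,|\tilde K_i-K|\}<\epsilon^*,
\end{equation}
the law (\ref{avg}) built from $\tilde A_i,\tilde B_i,\tilde K_i$ attains $\lambda$ for the plant with modes $(\tilde A_i,\tilde B_i)$.
\end{theorem}

\begin{remark}
Suppose that all modes equal one controllable pair $(A_0,B_0)$. Then $V_1=\{0\}$, $V_2=\R^n$, and $\lambda_\infty=-\infty$. Take $\tau=0$, any $K$ with $A_0+B_0K$ Hurwitz, and $\lambda<0$ close to zero. The last part of Theorem~\ref{T2} then gives the conclusion of \cite[Theorem 2.1]{KB}, with a threshold that does not depend on the dwell time. This special case is an instance of the familiar robustness of predictor feedback (cf.\ \cite{Ponomarev}). In general, Theorem~\ref{T2} requires closeness only to \emph{some plant with} $\lambda_\infty<0$, whose modes may be arbitrarily far apart. By Theorem~\ref{T1}(b), no other plant can serve as such a reference for all delays at a common decay rate.
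\end{remark}

The proofs use four lemmas and a proposition given in the Appendix. Constants denoted by $C$ depend only on the matrices and on $\tau$. Constants denoted by $C_D$ may also depend on $D$, on the gains, and on the exponents in question. Both may change from line to line.

\begin{lemma}[mode-independent steering]\label{Lsteer}
Let $S=W/W'$ be compensable. For each $x\in S$ there are a smooth input $v_x$, linear in $x$ and compactly supported in $(0,1)$, and a smooth path $z$ in $\R^n/W'$ such that
\[
\dot z=A_iz+B_iv_x\ \text{ for all }i,\quad z(0)=x,\quad z(1)=0.
\]
\end{lemma}

\begin{pf}
We work modulo $W'$. Let the columns of $\Theta$ be a basis of $S$. By (\ref{comp}), $A_i\Theta=\Theta\Lambda$ with $\Lambda$ independent of $i$. Applying (\ref{rec}) to each column, we find matrices $Y_k$, $N_k$ with
\[
Y_0=0,\quad Y_n=\Theta,\quad Y_{k+1}=A_iY_k+B_iN_k\ \text{ for all }i.
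\]
Fix a smooth function $\chi$ with compact support in $(0,1)$ and integral one. For $x=\Theta c$, put $\phi(r)=-\chi(r)e^{\Lambda r}c$, and let $\dot\xi=\Lambda\xi+\phi$, $\xi(0)=c$. Then $\xi(1)=0$. Define
\[
v_x=\sum_{k=0}^{n-1}N_k\phi^{(n-1-k)},\quad
z=\Theta\xi+\sum_{k=0}^{n-1}Y_k\phi^{(n-1-k)} .
\]
The boundary conditions hold, and both $\dot z$ and $A_iz+B_iv_x$ equal $\Theta\Lambda\xi+\sum_{k=1}^nY_k\phi^{(n-k)}$.
\end{pf}

\begin{lemma}[stability under the sampled law]\label{Lsamp}
Take a chain (\ref{chain}) that realizes (\ref{linf}), and write $W_k=W_{k-1}\oplus E_k$. For $x\in E_k$, let $K(r)x=v_x(r)$ if $W_k/W_{k-1}$ is compensable, and $K(r)x=0$ otherwise. This gain has the properties in Theorem~\ref{T1}(a).
\end{lemma}

\begin{pf}
For $\sigma\in\Sigma$ put
\[
\Gamma_\sigma=\int_0^1\Phi_\sigma(1,r)B_{\sigma(r)}K(r)\,dr .
\]
Suppose that layer $k$ is compensable, and let $\Lambda_k$ be the map that all $A_i$ induce on it. The path in Lemma~\ref{Lsteer} solves the equations of all modes at once, so $(\Phi_\sigma(1)+\Gamma_\sigma)E_k\subseteq W_{k-1}$. For the other layers, $\Gamma_\sigma E_k=\{0\}$. Thus $\Gamma_\sigma$ preserves the chain. It induces $-e^{\Lambda_k}$ on compensable layers and zero on the others.

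For $j\ge1$ the input vanishes on $[t_j-D,t_j)$. Hence $X(t_{j+1})=\Psi_jX(t_j)$, where
\[
\Psi_j=\Phi_\sigma(t_{j+1},t_j)+\Gamma_{\sigma(t_j+D+\cdot)}\frac1{l+1}\sum_{i=0}^le^{A_iD}.
\]
These matrices are block triangular and bounded uniformly in $j$ and $\sigma$. On a compensable layer the diagonal block is $e^{\Lambda_k(D+1)}-e^{\Lambda_k}e^{\Lambda_kD}=0$. On any other layer it is the open-loop transition map.

Let $\lambda_\infty<\lambda'<\lambda$. Each term in the block expansion of $\Psi_j\cdots\Psi_1$ has at most $n-1$ off-diagonal factors, so
\[
|\Psi_j\cdots\Psi_1|\le C_Dj^{\,n-1}e^{\lambda'j(D+1)}.
\]
Also, $\Omega\le C_D\Omega(0)$ on $[0,t_1]$, and $\Omega\le C_D|X(t_j)|$ on $[t_j,t_{j+1}]$ for $j\ge1$. This proves (\ref{rate}). If $\lambda_\infty=-\infty$, all diagonal blocks vanish, and so $X(t_{n+1})=0$.
\end{pf}

We turn to the converse. The difficulty is that $\rho$ in (\ref{rate}) may grow arbitrarily fast with $D$. The next lemma extracts an estimate that does not involve $\rho$.

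\begin{lemma}[a response with small mismatch]\label{Lresp}
Let $D\ge1$ and $\gamma>0$, and suppose that a causal controller attains $-\gamma$. Then there are a unit vector $x$ and a function $u\in L^2_{\rm loc}$, vanishing on $[0,D/2]$, with the following properties. Let $X_\sigma$ solve
\begin{equation}\label{ode}
\dot X=A_\sigma X+B_\sigma u,\qquad X(0)=x,
\end{equation}
and let $\bar X$ be the solution for $\sigma\equiv0$. Then $|\bar X(t)|$ and $\|u\|_{L^2(t,t+1)}$ decay exponentially, and
\begin{equation}\label{spread}
|X_\sigma(b)-\bar X(b)|\le4e^{-\gamma b}
\end{equation}
whenever $0\le a\le b\le a+D/2$ and $\sigma\in\Sigma_0$ vanishes outside $[a,b)$.
\end{lemma}

\begin{pf}
Call a family $(X^\sigma,u^\sigma)_{\sigma\in\Sigma_0}$ of solutions of (\ref{ode}) a \emph{response from $x$} if, for all $\sigma,\sigma'\in\Sigma_0$ and $t\ge0$,
\begin{itemize}
\item[(i)] $u^\sigma=0$ on $[0,D/2]$;
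\item[(ii)] $u^\sigma=u^{\sigma'}$ on $[0,t+D]$ if $\sigma=\sigma'$ on $[0,t)$;
\item[(iii)] $|X^\sigma(t)|+\|u^\sigma\|_{L^2(t,t+1)}\le e^{-\gamma t}$.
\end{itemize}
Let $\mathcal D$ be the set of vectors from which there is a response. The given controller, with $U_0=0$ and $u=U(\cdot-D)$, provides one whenever $|x|\le1/\rho$. Together with (iii), this shows that $r_*=\sup_{x\in\mathcal D}|x|$ lies in $(0,1]$.

Take a response from some $x\in\mathcal D$ with $|x|\ge r_*/2$, and let $a,b,\sigma$ be as in the statement. Denote the zero signal by $\mathbf 0$. For $\omega\in\Sigma_0$, let $\sigma\omega$ equal $\sigma$ on $[0,b)$ and $\omega(\cdot-b)$ afterwards, and define $\mathbf 0\omega$ likewise. Both signals belong to $\Sigma_0$, because $\omega$ vanishes on $[0,\tau)$. Put
\begin{align*}
\tilde X^\omega(t)&=\tfrac12e^{\gamma b}\big(X^{\sigma\omega}-X^{\mathbf 0\omega}\big)(b+t),\\
\tilde u^\omega(t)&=\tfrac12e^{\gamma b}\big(u^{\sigma\omega}-u^{\mathbf 0\omega}\big)(b+t).
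\end{align*}
By linearity, this pair solves the differential equation in (\ref{ode}) for the signal $\omega$. By (ii), its initial state is
\[
\tilde x=\tfrac12e^{\gamma b}\big(X^\sigma(b)-X^{\mathbf 0}(b)\big),
\]
which does not depend on $\omega$. The new family inherits (ii) and (iii). The signals $\sigma\omega$ and $\mathbf 0\omega$ agree on $[0,a)$, so their inputs agree up to time $a+D\ge b+D/2$. This gives (i).

Hence $\tilde x\in\mathcal D$, and so $|\tilde x|\le r_*\le2|x|$. Also, $u^\sigma=u^{\mathbf 0}$ on $[0,b]$ by (ii). The vector $x/|x|$ and the input $u^{\mathbf 0}/|x|$ therefore have the required properties.
\end{pf}

The converse will be reduced to plants with the following property.

\smallskip
\noindent(H) \emph{Every nonzero invariant subspace $S$ has $\mu(S)\ge0$ and is not compensable.}
\smallskip

\begin{lemma}[bound on the free motion]\label{Lfree}
Assume (H), $0<\gamma\le1$, and $D\ge4\tau+2$. Let $x$ and $u$ be as in Lemma~\ref{Lresp}, and let $T=D/2-1$. Then
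\[
|e^{A_0T}x|\le C\gamma^{-n}e^{-\gamma T}.
\]
\end{lemma}

\begin{pf}
\emph{Step 1: the mismatch is small on average.} Put
\begin{align*}
y_i&=(A_i-A_0)\bar X+(B_i-B_0)u,\\
\Delta_i(a,b)&=\int_a^be^{A_i(b-r)}y_i(r)\,dr .
\end{align*}
Let $a\ge\tau$ and $\tau\le b-a\le\tau+1$. The signal $\sigma$ equal to $i$ on $[a,b)$ and to $0$ elsewhere lies in $\Sigma_0$, and $X_\sigma(b)-\bar X(b)=\Delta_i(a,b)$. So $|\Delta_i(a,b)|\le4e^{-\gamma b}$. For $t\ge2\tau$ and $0\le h\le1$ we have
\begin{align*}
\Delta_i(t,t+h)&=\Delta_i(t-\tau,t+h)-e^{A_ih}\Delta_i(t-\tau,t),\\
\int_t^{t+h}y_i&=\Delta_i(t,t+h)-A_i\int_0^h\Delta_i(t,t+r)\,dr .
\end{align*}
It follows that
\begin{equation}\label{weak}
\Big|\int_t^{t+h}y_i\Big|\le Ce^{-\gamma t},\qquad t\ge2\tau,\ \ 0\le h\le1 .
\end{equation}

\emph{Step 2: a norm on $\CC^n$.} Let
\[
Z=\{z\in\CC^n:(A_i-A_0)A_0^kz=0\text{ for all }i\text{ and }k\ge0\}.
\]
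All $A_i$ agree on $Z$ and map it into itself. Let $\mathcal E$ be the set of eigenvalues of $A_0$ on $Z$, which is empty if $Z=\{0\}$. The real and imaginary parts of an eigenvector in $Z$ for $s\in\mathcal E$ span an invariant subspace with exponent $\operatorname{Re}s$. Thus $\operatorname{Re}s\ge0$ by (H).

For $s\in\mathcal E$, write $z\to_sz'$ if there is $v\in\CC^m$ with $(A_i-sI)z+B_iv=z'$ for all $i$. This relation is linear. Let $Q_s$ be the subspace of all $z$ that end a path
\begin{equation}\label{path}
\zeta_{n-1}\to_s\dots\to_s\zeta_0\to_s\zeta_{-1}=z .
\end{equation}
We claim that $Q=Z\cap\bigcap_{s\in\mathcal E}Q_s$ is zero.

For $z\in Z$ we have $z\to_s(A_0-sI)z$, which prolongs (\ref{path}). Hence $A_0Q\subseteq Q$. If $Q\ne\{0\}$, it contains an eigenvector $z$ for some $s\in\mathcal E$. Take a path (\ref{path}) for this $s$. Since $z\to_s0$, it can be continued by $\zeta_k=0$ for $k\le-2$. The $n+1$ vectors in (\ref{path}) are linearly dependent, so $\sum_{k=-1}^qc_k\zeta_k=0$ with $c_q=1$ for some $0\le q\le n-1$. The vectors $w_j=\sum_{k=-1}^qc_k\zeta_{k-j}$ satisfy
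\[
0=w_0\to_sw_1\to_s\dots\to_sw_{q+1}=z .
\]
By induction, $w_j$ lies in the complexification of the subspace $R_j$ defined by (\ref{rec}) with $W'=\{0\}$. Thus $\operatorname{Re}z$ and $\operatorname{Im}z$ span a nonzero compensable invariant subspace, contrary to (H).

The claim follows, and equivalence of norms gives
\begin{equation}\label{norm}
|z|\le C\Big(\dist(z,Z)+\sum_{s\in\mathcal E}\dist(z,Q_s)\Big),\quad z\in\CC^n .
\end{equation}

\emph{Step 3: the distances for $z=\bar X(T)=e^{A_0T}x$.} Since $u=0$ on $[0,T+1]$, we have $y_i(T+r)=(A_i-A_0)e^{A_0r}z$ for $0\le r\le1$. The seminorm
\[
w\mapsto\max_i\max_{0\le h\le1}\Big|\int_0^h(A_i-A_0)e^{A_0r}w\,dr\Big|
\]
has kernel $Z$. As $T\ge2\tau$, (\ref{weak}) gives $\dist(z,Z)\le Ce^{-\gamma T}$.

For $s\in\mathcal E$ and $0\le k\le n-1$, let $p_k(r)=(-r)^ke^{-sr}/k!$ and
\[
(\zeta_k,\nu_k)=-\int_0^\infty p_k(r)\big(\bar X(T+r),u(T+r)\big)\,dr .
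\]
The integrals converge because $\operatorname{Re}s\ge0$. Put $\zeta_{-1}=z$ and $p_{-1}=0$. Multiply $\dot{\bar X}=A_i\bar X+B_iu-y_i$, taken at time $T+r$, by $p_k(r)$ and integrate by parts. Since $p_k'=-sp_k-p_{k-1}$, we obtain
\[
(A_i-sI)\zeta_k+B_i\nu_k-\zeta_{k-1}=-\int_0^\infty p_k(r)y_i(T+r)\,dr .
\]
We have $|p_k(r)|+|p_k'(r)|\le C(1+r)^{n-1}$. Integration by parts on each interval $[j,j+1]$, together with (\ref{weak}), bounds the right side by
\[
C\sum_{j\ge0}(1+j)^{n-1}e^{-\gamma(T+j)}\le C\gamma^{-n}e^{-\gamma T}.
\]
So the $\zeta_k$ and $\nu_k$ solve the finite linear system that defines (\ref{path}), up to a residual of this size. The distance to the kernel of a fixed matrix is at most a constant times the residual. Hence $\dist(z,Q_s)\le C\gamma^{-n}e^{-\gamma T}$, and (\ref{norm}) completes the proof.
\end{pf}

\begin{lemma}[limit exponent for a single input]\label{Lsingle}
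If $m=1$, then (\ref{single}) holds.
\end{lemma}

\begin{pf}
The layer $V_2/V_1$ is compensable, because all modes induce the same controllable pair on it. The chain $\{0\}\subseteq V_1\subseteq V_2\subseteq\R^n$, with repetitions removed, shows that $\lambda_\infty$ is at most the right side of (\ref{single}).

For the reverse inequality, take a chain (\ref{chain}) that realizes $\lambda_\infty$. The layer $(W_k+V_2)/(W_{k-1}+V_2)$ is a quotient of $W_k/W_{k-1}$. It is zero when $W_k/W_{k-1}$ is compensable, since $R(W_{k-1})\subseteq W_{k-1}+V_2$. By (\ref{max}), $\mu(\R^n/V_2)\le\lambda_\infty$.

If no layer of the chain is compensable, then $\mu(V_1)\le\mu(\R^n)=\lambda_\infty$. Otherwise, let $W_k/W_{k-1}$ be the first compensable layer. Then $\mu(W_{k-1})\le\lambda_\infty$, and it suffices to show that $V_1\subseteq W_{k-1}$.

Work modulo $W_{k-1}$. Take $x\ne0$ in this layer, with $v_x$ and $z$ from Lemma~\ref{Lsteer}, extended by zero for $t>1$. We have $v_x\ne0$, since $z(1)=0\ne e^{A_0}x$. For every $i$, the function $z(t)-e^{A_0t}x$ is the response of mode $i$ to $v_x$ from the zero state. Its Laplace transform $(sI-A_i)^{-1}B_i\hat v_x(s)$ is therefore independent of $i$. Since $\hat v_x$ is a nonzero \emph{scalar} entire function, it can be cancelled, which gives $A_i^jB_i=A_0^jB_0$ for all $i$ and $j\ge0$. Consequently $B_i=B_0$ and $A_iA_0^jB_0=A_0^{j+1}B_0$. The span of the $A_0^jB_0$ is thus the image of $V_2$, and all $A_i$ agree on it. So all generators of $V_1$ vanish modulo $W_{k-1}$.
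\end{pf}

\begin{pf}[Proof of Theorem~\ref{T1}]
Part (a) and the upper bound in (\ref{main}) follow from Lemma~\ref{Lsamp}. Part (c) is proved in Section~\ref{sharp}. It remains to prove the lower bound in (\ref{main}).

Consider the invariant subspaces that can be reached from $\{0\}$ by a chain, possibly empty, in which each layer is compensable or has $\mu<\lambda_\infty$. Let $W_*$ be one of largest dimension. By (\ref{linf}), $W_*\ne\R^n$. By maximality, every nonzero invariant subspace of the plant induced on $\R^n/W_*$ has $\mu\ge\lambda_\infty$ and is not compensable.

A causal controller for (\ref{plant}) gives one for this quotient with the same exponent: lift the initial state to $W_*^\perp$ and use the same input. Next, replace $A_i$, $X(t)$, $U(t)$ by
\[
A_i-\lambda_\infty I,\quad e^{-\lambda_\infty t}X(t),\quad e^{-\lambda_\infty(t+D)}U(t).
\]
This subtracts $\lambda_\infty$ from all exponents and does not affect compensability. The dimension has not increased. It thus suffices to show that, under (H), the exponent $-\gamma$ with $\gamma=4n\ln D/D$ is not attained for large $D$.

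Suppose that it is attained, where $D\ge4\tau+2$ is so large that $1/D\le\gamma\le1$. Take $x$ and $T$ from Lemmas~\ref{Lresp} and~\ref{Lfree}, and put $t=T-\tau$. Given $\sigma\in\Sigma_0$, form the signal that equals $\sigma$ on $[0,t)$, $\sigma(t)$ on $[t,T)$, and $0$ afterwards. It lies in $\Sigma_0$. Since $u=0$ on $[0,T]$, (\ref{spread}) with $a=0$ and $b=T$ gives
\[
\big|e^{A_{\sigma(t)}\tau}\Phi_\sigma(t)x-e^{A_0T}x\big|\le4e^{-\gamma T}.
\]
By Lemma~\ref{Lfree}, $|\Phi_\sigma(t)x|\le C\gamma^{-n}e^{-\gamma D/2}$ for all $\sigma\in\Sigma_0$. Proposition~\ref{PA} now yields
\[
1=|x|\le CD^{n-1}\gamma^{-n}e^{-\gamma D/2}\le CD^{2n-1}D^{-2n}=\frac CD .
\]
This is false for large $D$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{T2}]
Formula (\ref{single}) is Lemma~\ref{Lsingle}. In coordinates $X=(X_1,X_2,X_3)$ adapted to $V_1\subseteq V_2\subseteq\R^n$,
\[
A_i=\begin{bmatrix}A_i^{11}&A_i^{12}&A_i^{13}\\0&\bar A&A_i^{23}\\0&0&A_i^{33}\end{bmatrix},\quad
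B_i=\begin{bmatrix}B_i^1\\ \bar B\\0\end{bmatrix},
\]
and $K=[\,0\ \ \bar K\ \ K^3\,]$, where some blocks may be absent. Choose $\lambda'<\lambda$ larger than $\lambda_\infty$ and than the real parts of the eigenvalues of $\bar A+\bar B\bar K$. Put
\begin{equation}\label{Pi}
\Pi(t)=e^{\bar AD}X_2(t)+\int_{t-D}^te^{\bar A(t-\theta)}\bar BU(\theta)\,d\theta .
\end{equation}
By the triangular form, (\ref{avg}) reads $U=\bar K\Pi+HX_3$ for a constant matrix $H$. Hence
\begin{align*}
\dot X_3&=A_\sigma^{33}X_3,\\
\dot\Pi&=(\bar A+\bar B\bar K)\Pi+\big(\bar BH+e^{\bar AD}A_\sigma^{23}\big)X_3,\\
\dot X_1&=A_\sigma^{11}X_1+A_\sigma^{12}X_2+A_\sigma^{13}X_3+B_\sigma^1U(t-D).
\end{align*}
The three homogeneous parts have exponents below $\lambda'$. We therefore obtain the bound $C_De^{\lambda't}\Omega(0)$ successively for $X_3$, $\Pi$, $U$, $X_2$ (from (\ref{Pi})), and $X_1$. So the law attains $\lambda'$, and hence $\lambda$.

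For the last assertion, choose $t_*>0$ such that all unperturbed solutions satisfy $\Omega(t_*)\le\frac12e^{\lambda t_*}\Omega(0)$. Integrate (\ref{plant}) and substitute the result in (\ref{avg}). On $[0,t_*]$, the pair $(X,U)$ then solves a linear Volterra equation with kernel bounded by $C_D$ and free term bounded by $C_D\Omega(0)$. For $\epsilon\le1$, the perturbation changes the kernel by at most $C_D\epsilon$ and the free term by at most $C_D\epsilon\Omega(0)$, uniformly in $\sigma$. By Gronwall's inequality, it changes $\Omega$ on $[0,t_*]$ by at most $C_D\epsilon\Omega(0)$. For small $\epsilon$, the perturbed solutions thus satisfy $\Omega(t_*)\le e^{\lambda t_*}\Omega(0)$, and $\Omega\le C_D\Omega(0)$ on $[0,t_*]$. Since $\Sigma$ is shift invariant, iteration gives (\ref{rate}).
\end{pf}

\section{Examples}\label{sec3}

\subsection{Distant Modes that Tolerate Every Delay}

Let
\[
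A_i=\begin{bmatrix}-a_i&c_i\\0&1\end{bmatrix},\qquad
B_i=\begin{bmatrix}b_i\\1\end{bmatrix},
\]
with $a=\min_ia_i>0$ and with the $b_i$ not all equal. Then $V_1$ is the first coordinate axis, $V_2=\R^2$, and $\lambda_\infty=-a$. All modes are unstable, and their differences may be arbitrarily large. Still, (\ref{avg}) with $K_i=[\,0\ \ {-1-a}\,]$ attains every exponent above $-a$, for every delay and every dwell time.

\subsection{Close Modes that Do Not}

If $m=1$ and $(A_0,B_1-B_0)$ is controllable, which is the generic case, then $V_1=\R^n$. So $\lambda_\infty$ is the open-loop exponent $\mu(\R^n)$, however close the modes are. The simulation example of \cite{KB}, with its modes numbered $0$ and $1$, has
\[
A_0=\begin{bmatrix}2&1\\0&1\end{bmatrix},\qquad
B_1-B_0=\begin{bmatrix}0\\0.02\end{bmatrix}.
\]
Hence $\lambda_\infty\ge2$. For each fixed dwell time and all sufficiently long delays, no causal controller stabilizes this plant in the sense of (\ref{rate}).

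\subsection{The Effect of a Second Input}

For $i=0,1$, let
\[
A_i=\begin{bmatrix}1&1\\0&-1-i\end{bmatrix},\qquad
B_i=\begin{bmatrix}0&0\\1&i\end{bmatrix},
\]
and let $e_1,e_2$ be the standard basis. With the first input alone, $V_1=\R^2$ and $\lambda_\infty=1$. With both inputs, $B_ie_1=e_2$ and $A_ie_2+B_ie_2=e_1-e_2$ for both $i$, so $R(\{0\})=\R^2$. The span of $e_1$, which is the only invariant line, is therefore compensable. The quotient by it is not compensable and has exponent $-1$, and $\R^2$ is not compensable either. Thus $\lambda_\infty=-1$. In particular, (\ref{single}) does not extend to $m\ge2$.

\subsection{Sharpness of the Logarithmic Term}\label{sharp}

We prove Theorem~\ref{T1}(c). With $u=U(\cdot-D)$ and $\sigma\in\{0,1\}$, consider
\[
\dot X_1=u+\sigma(u-X_2),\qquad\dot X_2=-X_2+u .
\]
Here $V_2=\R^2$ and $V_1$ is the first axis, on which both $A_i$ vanish. By Lemma~\ref{Lsingle}, $\lambda_\infty=0$.

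Let $s_j=2jD$, and set $U=0$ on each interval $[s_j+D,s_{j+1})$. On $[0,D)$, use the constant input that makes $X_2(s_1)=0$. It is a bounded linear function of the initial data and does not depend on $\sigma$. For $j\ge1$ and $0\le r<D$, set
\[
U(s_j+r)=\psi'(r)+\psi(r),\quad
\psi(r)=-\frac{6r(D-r)}{D^3}X_1(s_j).
\]
If $X_2(s_j)=0$, the state is constant on $[s_j,s_j+D]$, and then $X_2(s_j+D+r)=\psi(r)$. So $X_2(s_{j+1})=0$. Since $\int_0^D(\psi'+\psi)=-X_1(s_j)$, we get
\begin{align*}
|X_1(s_{j+1})|&=\Big|\int_0^D\sigma(s_j+D+r)\psi'(r)\,dr\Big|\\
&\le\int_0^D|\psi'(r)|\,dr=\frac3D|X_1(s_j)| .
\end{align*}
Moreover, $\Omega\le C_D|X_1(s_j)|$ on $[s_j,s_{j+1}]$ for $j\ge1$. This controller therefore attains the exponent $-\ln(D/3)/(2D)$.

\section{Conclusions and Discussion}\label{sec4}

For switched linear plants with finitely many modes and a fixed dwell time, we determined the long-delay limit $\lambda_\infty$ of the best attainable exponent. Averages of exact predictors attain every exponent above this limit, and for large $D$ no causal controller improves on it by more than $4n\ln D/D$. Whether all delays can be compensated at a common decay rate is thus decided by the subspaces in which the modes differ and by the open-loop exponents of the resulting layers.

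Several questions remain. When $\lambda_\infty=0$, we do not decide whether each delay can be compensated at a rate that tends to zero. Both outcomes occur, as Section~\ref{sharp} and the plant $\dot X=0$ show. We have not computed $D_0$ or $\epsilon^*$, or the exact value of $\lambda(D)$ for a given delay. Finally, evaluating $\lambda_\infty$ requires open-loop exponents of switched systems, which can be hard to compute. Any exact criterion shares this difficulty, because $\lambda(D)=\mu(\R^n)$ when all $B_i$ vanish.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use the following standard facts \cite[\S\S2--4]{Lam}. If $\mathcal A$ is a unital algebra of real $n\times n$ matrices, then its Jacobson radical $\mathcal J$ is a nilpotent two-sided ideal, so $\mathcal J^n=\{0\}$. The quotient $\mathcal A/\mathcal J$ is semisimple, so $\{x:\mathcal Jx=\{0\}\}$ is a direct sum of minimal nonzero $\mathcal A$-invariant subspaces. Step 2 below is the usual irreducibility argument; cf.\ \cite{Jungers}, \cite{Wirth}.

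\begin{propositionA}\label{PA}
Suppose that $\mu(S)\ge0$ for every nonzero invariant subspace $S$, and put $g_t(x)=\sup_{\sigma\in\Sigma_0}|\Phi_\sigma(t)x|$. Then
\[
|x|\le C(1+t)^{n-1}g_t(x),\qquad x\in\R^n,\ \ t\ge0 .
\]
\end{propositionA}

\begin{pf}
\emph{Step 1: inserting a matrix.} Let $\mathcal A$ be the unital algebra generated by the $A_i$. We show that
\begin{equation}\label{insert}
|\Phi_{\sigma'}(t-r)M\Phi_\sigma(r)x|\le C|M|\,g_t(x)
\end{equation}
for $M\in\mathcal A$, $\sigma\in\Sigma_0$, $\sigma'\in\Sigma$, and $0\le r\le t$.

The products $e^{A_{i_q}h_q}\cdots e^{A_{i_1}h_1}$ with all $h_j>\tau$ span $\mathcal A$. Indeed, by analyticity their span contains these products for all real $h_j$, and hence all their derivatives at zero. Fix a basis $\{F_k\}$ of $\mathcal A$ consisting of such products. With $i=\sigma(r)$ and $j=\sigma'(0)$, expand $e^{-A_j\tau}Me^{-A_i\tau}=\sum_kc_kF_k$, where $|c_k|\le C|M|$. The matrix in (\ref{insert}) equals
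\[
\sum_kc_k\,\Phi_{\sigma'}(t-r)e^{A_j\tau}F_ke^{A_i\tau}\Phi_\sigma(r).
\]
Each product in this sum has the form $\Phi_\omega(t+h)$ with $\omega\in\Sigma_0$ and $0\le h\le C$. Since $|\Phi_\omega(t+h)x|\le C|\Phi_\omega(t)x|$, (\ref{insert}) follows.

\emph{Step 2: minimal subspaces.} Fix a minimal nonzero invariant subspace $S$; only finitely many will be used. For a unit vector $x\in S$, the map $M\mapsto Mx$ sends $\mathcal A$ onto $S$. By compactness of the unit sphere, every unit vector of $S$ equals $Mx$ for some $M$ with $|M|\le C$, uniformly in $x$. Now (\ref{insert}) with $r=0$, and (\ref{mu}), give
\begin{equation}\label{irr}
G_S(t)|x|\le Cg_t(x)\quad(x\in S),\qquad G_S(t)\ge1 .
\end{equation}
For $x\in S$, $\sigma\in\Sigma_0$, and $r\le t$, (\ref{irr}) and (\ref{insert}) give
\[
|\Phi_\sigma(r)x|\le Cg_{t-r}(\Phi_\sigma(r)x)\le Cg_t(x).
\]
For a unit vector $x\in S$ we conclude that
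\begin{equation}\label{mono}
G_S(r)\le Cg_r(x)\le Cg_t(x)\le CG_S(t),\quad r\le t .
\end{equation}

\emph{Step 3: induction on the radical.} Let $\{J_q\}$ be a basis of the radical $\mathcal J$, and put $\eta(x)=\sum_q|J_qx|$. The kernel of this seminorm is a direct sum $S_1\oplus\dots\oplus S_d$ of minimal invariant subspaces. Fix a linear complement of this sum, and let $\pi_j$ be the resulting projection onto $S_j$. The maps $I-\sum_j\pi_j$ and $L_{ij}=\pi_jA_i-A_i\pi_j$ vanish on the kernel of $\eta$, so their values at $x$ are bounded by $C\eta(x)$. The range of $L_{ij}$ lies in $S_j$.

Let $\bar\eta$ be the supremum of $\eta(\Phi_\sigma(r)x)$ over $\sigma\in\Sigma_0$ and $0\le r\le t$. Variation of constants gives
\[
\Phi_\sigma(t)\pi_jx=\pi_j\Phi_\sigma(t)x-\int_0^t\Phi_\sigma(t,r)L_{\sigma(r)j}\Phi_\sigma(r)x\,dr .
\]
By (\ref{mono}), $g_t(\pi_jx)\le Cg_t(x)+CtG_{S_j}(t)\bar\eta$. Divide by $G_{S_j}(t)\ge1$, apply (\ref{irr}), and add the components of $x$ to obtain
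\begin{equation}\label{ind}
|x|\le Cg_t(x)+C(1+t)\bar\eta .
\end{equation}

We prove by induction on $k$ that $\mathcal J^kx=\{0\}$ implies $|x|\le C(1+t)^{k-1}g_t(x)$ for all $t\ge0$. Note that $J_q\Phi_\sigma(r)\in\mathcal J$. For $k=1$ this gives $\bar\eta=0$, and (\ref{ind}) applies. For $k>1$, the vector $x'=J_q\Phi_\sigma(r)x$ is annihilated by $\mathcal J^{k-1}$. The induction hypothesis and (\ref{insert}) give
\[
|x'|\le C(1+t)^{k-2}g_{t-r}(x')\le C(1+t)^{k-2}g_t(x).
\]
This bounds $\bar\eta$, and (\ref{ind}) completes the induction. The case $k=n$ is the assertion.
\end{pf}

\end{document}
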